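\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Best-case total variation and Dvoretzky-Kiefer-Wolfowitz rates
for rapidly mixing hidden Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask by how much a stationary hidden Markov chain that mixes in $T$ steps
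from every state can outperform independent sampling from its marginal $\rho$.
We show that in expectation, the empirical frequency of a set of mass
$p\le1/2$ is, up to a constant, at least as inaccurate as that of a set of
mass $\min\{p,1/T\}$ in an iid sample. An asymptotic version in terms of the
pseudo-spectral gap holds with the optimal constant $1/(4\pi^2)$.
As applications, we determine the least possible expected total variation
error, up to universal constants, for every $T$, every sample size $n$ and
every distribution on a countable alphabet. We do the same for the
Kolmogorov distance when $n\ge T\log(T+2)$ and no atom exceeds $1-1/(2T)$.
There a logarithmic factor appears that is absent from the iid theory.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_1,X_2,\ldots$ be a Markov chain on a countable set with stationary
distribution $\nu$. A {\em hidden Markov chain} $Y_1,Y_2,\ldots$ with values
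in $\N=\{1,2,\ldots\}$ is obtained by passing the $X_i$ independently through
a fixed emission kernel. Following Kontorovich and Weiss \cite{KW}, we call
it {\em $(G,\theta)$-geometrically ergodic} if
\[
\tau_s:=\sup_x\TV{\calL(X_s\mid X_1=x)-\nu}\le G\theta^{s-1},
\qquad s=1,2,\ldots
\]
Let $\calH=\calH(\rho,G,\theta)$ be the class of all such chains that are
stationary and have $\calL(Y_1)=\rho$. For $E\subseteq\N$, write
$\hat\rho(E)=\frac1n\sum_{i=1}^n\pred{Y_i\in E}$.

Kontorovich and Weiss give dimension-free upper bounds on $\hat\rho-\rho$
that hold throughout $\calH$. Apart from factors depending on $G$ and
$\theta$, their bound on $\E\TV{\hat\rho-\rho}$ is $\Lambda_n(\rho)$, where
\[
\Lambda_n(v)=\sum_{y\in\N}\min\Bigl\{v_y,\sqrt{v_y/n}\Bigr\}.
\]
They point out that this is nearly attained by iid sequences \cite{BK}.
That observation concerns one member of $\calH$. Other members may do much
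better, since a hidden state can record which letters have been
underrepresented and make up the deficit. But such bookkeeping requires
memory, and geometric ergodicity forces the chain to forget. This raises
the question studied here: {\em how small can the error be for the best
chain in $\calH$?}

For general test functions, forgetting costs nothing. If $U_0,U_1,\ldots$ are
independent fair bits, the chain $(U_{i-1},U_i)$ mixes perfectly in two steps,
and yet the partial sums of $U_i-U_{i-1}$ are bounded. We will see that
occupation counts cannot behave in this way, because they are integers
whose mean grows at a fractional rate.

Throughout, we assume $G\ge2$ and $0\le\theta<1$, and put
\[
T=1+\left\lfloor\frac{\log G}{\log(1/\theta)}\right\rfloor
\]
(so $T=1$ when $\theta=0$). This parameter plays the role of the mixing time.
A chain with $\tau_{s+1}\le1/4$ is $(2,2^{-1/s})$-geometrically ergodic,
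which gives $T=s+1$, and the extremal chains that we construct in $\calH$
have $\tau_{T+1}=0$. The letters $c,C$ denote positive universal constants
that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Main results}

\paragraph{Unavoidable fluctuations.}
Our basic inequality applies to every chain and every set. Define
\[
d(E)=\min\{\rho(E),1-\rho(E)\},\qquad r(E)=\min\{d(E),1/T\}.
\]

\begin{theorem}
\label{thm:main}
For every $Y\in\calH$, $E\subseteq\N$ and $n\in\N$,
\[
\E\abs{\hat\rho(E)-\rho(E)}\ge c\min\Bigl\{r(E),\sqrt{r(E)/n}\Bigr\}.
\]
\end{theorem}

The iid error is of the same form with $d(E)$ in place of $r(E)$. Thus
dependence can save more than a constant factor only for sets that the chain
enters many times, on average, in one mixing time.

In the limit $n\to\infty$ we can identify a sharp constant. Let $\lambda_k$
be the norm of the $k$-step transition operator of $X$ on the mean-zero
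functions in $L^2(\nu)$. The {\em pseudo-spectral gap} of Paulin
\cite{Paulin} is $\gamma=\sup_{k\ge1}(1-\lambda_k^2)/k$.

\begin{theorem}
\label{thm:sharp}
Let $Y\in\calH$ and $p=\rho(E)\in(0,1)$. Then
$\sigma^2=\lim_n n\var[\hat\rho(E)]$ satisfies
\[
\sigma^2\ge\frac{\gamma}{4\pi^2}
\left(1-\frac{\gamma^2}{16\sin^2(\pi p)}\right).
\]
For each $p\in(0,1)$ there is a sequence of stationary ergodic finite-state
hidden Markov chains with $\rho(E)=p$, $\gamma\to0$ and
$\sigma^2/\gamma\to1/(4\pi^2)$.
\end{theorem}

\paragraph{The best DKW rate.}
Let $F$ and $\hat F$ be the distribution functions of $\rho$ and $\hat\rho$.
For iid samples, the Dvoretzky-Kiefer-Wolfowitz inequality gives
$\sup_y|\hat F(y)-F(y)|$ the same $n^{-1/2}$ rate as a single threshold.
Theorem~\ref{thm:main} might therefore suggest a best-case rate of
$(nT)^{-1/2}$. The true rate also involves
\[
K=\#\bigl\{\floor{TF(y)}:y\in\N\bigr\}\le T+1,
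\]
the number of values of $F$ that are distinct at resolution $1/T$.

\begin{theorem}
\label{thm:dkw}
Suppose that $\max_y\rho_y\le1-1/(2T)$ and $n\ge T\log(1+K)$. Then
\[
\inf_{Y\in\calH}\ \E\sup_{y\in\N}\abs{\hat F(y)-F(y)}
\asymp\sqrt{\frac{\log(1+K)}{nT}}.
\]
A single chain attains this rate for all such $n$.
\end{theorem}

In particular, if $T\ge2$ and all atoms are at most $1/T$, the best rate is
$\sqrt{(\log T)/(nT)}$.

\paragraph{The best rate uniformly over all sets.}
For $\TV{\hat\rho-\rho}=\sup_E|\hat\rho(E)-\rho(E)|$ we need no condition on
$\rho$ or $n$.

\begin{theorem}
\label{thm:tv}
Let $r_y=\min\{\rho_y,1-\rho_y,1/T\}$. Then:
\begin{itemize}
\item[(a)] for every distribution $\rho$ on $\N$ and every $n\in\N$,
\[
\inf_{Y\in\calH}\ \E\TV{\hat\rho-\rho}
\asymp\Lambda_n(r)+\frac1n\sum_{y\in\N}\dist(n\rho_y,\Z);
\]
\item[(b)] for $n\ge T$ the infimum is of order $\Lambda_n(r)$, and a single
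chain attains this rate for all such $n$.
\end{itemize}
\end{theorem}

So for $n\ge T$, the best chain obeys the iid formula with the masses capped
at $1/T$. If $\rho$ is uniform on $k\ge2$ letters and $n\ge\max\{k,T\}$, the
best error is of order $\sqrt{k/n}\,\min\{1,\sqrt{k/T}\}$. No gain in order
is possible until the mixing time exceeds the alphabet size.

The lower bounds include ordinary Markov chains. For the upper bounds, hidden
states cannot be avoided in general: a two-state Markov chain with marginal
$(p,1-p)$ has $\sigma^2\ge p(1-p)|1-2p|$, however slowly it mixes.

The DKW-type inequality of \cite{KW} concerns the norm
$\max_y|\hat\rho_y-\rho_y|$. If some atom lies in $[1/(2T),1-1/(2T)]$ and
$n\ge T\log(1+K)$, Theorems \ref{thm:main} and \ref{thm:dkw} give its best
rate to within a factor $C\sqrt{\log(1+K)}$. We do not close this gap.

\subsection{Related work}

Upper bounds of the kind proved in \cite{KW} have been refined and extended
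in \cite{Paulin,CGT,WA,Jerison}. Transition matrices that minimize asymptotic
variance are studied in \cite{FHY,CCHP}, without hidden states or a mixing
constraint.

The closest quantitative lower bounds that we know of descend from
Dobrushin's central limit theorem. If the one-step contraction coefficient is
$\kappa$, then $\sigma^2\ge\frac14(1-\kappa)p(1-p)$ \cite{SV}. Similarly,
$\sigma^2\ge\frac{1-\lambda_1}{1+\lambda_1}p(1-p)$ \cite{Peligrad}. These
bounds are void for chains with $\kappa=\lambda_1=1$, such as the one in
Section 1.1. When $1-\kappa$ is of order $1/T$ and $p\le1/2$, the first gives
a variance of order $p/T$, whereas Theorem~\ref{thm:main} gives
$\min\{p,1/T\}$. Moreover, a variance bound alone does not bound the expected
error from below at finite $n$.

A qualitative form of our obstruction is classical: if the centered
occupation counts of a set of measure $p$ stay bounded, then $e^{2\pi ip}$ is
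an eigenvalue of the dynamics \cite{FKS,Petersen,Halasz}. See \cite{AGL} for
the analogue in particle systems. The proof of Theorem~\ref{thm:sharp} is a
quantitative version of that argument. The non-asymptotic bounds use a
different method, which compares two paths with common endpoints. Dolgopyat
and Sarig \cite{DS} use such comparisons to estimate variances of uniformly
elliptic chains. Our passage from approximate to exact additivity is in the
spirit of linearity testing \cite{BLR}. The constructions combine known
devices: winnowing \cite{SWA}, systematic sampling \cite{Madow}, a van der
Corput ordering, and cumulative rounding \cite{Tijdeman,GPP}. We are not aware
of an earlier determination of the best-case rates.

\section{Methods and proofs}

\subsection{Preliminaries}
\label{sec:prelim}

\paragraph{Counts.}
We extend stationary chains to all integer times and write
\[
N(a,b]=\sum_{a<i\le b}\pred{Y_i\in E},\qquad
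S_n(E)=N(0,n]-n\rho(E),\qquad
\psi(u)=\min\{u,\sqrt u\}.
\]
The set $E$ is suppressed when it is fixed.

\paragraph{Mixing.}
The pair $(X_i,Y_i)$ is itself a $(G,\theta)$-geometrically ergodic Markov
chain. Except in the proof of Theorem~\ref{thm:sharp}, we may therefore assume
that $Y_i$ is a function of $X_i$. Since $\theta^T\le1/G$,
\begin{equation}
\label{eq:mix}
\sup_x\TV{\calL(X_s\mid X_0=x)-\nu}\le G^{1-j}\le2^{1-j},
\qquad s\ge jT,\ j\in\N.
\end{equation}
We fix
\[
\delta=2^{-9},\qquad t=10T,\qquad m=3t,
\]
so that the left-hand side of (\ref{eq:mix}) is at most $\delta$ for $s\ge t$.

\paragraph{Random signs.}
Let $\eps_1,\ldots,\eps_B$ be independent uniform signs, independent of
everything else. We use three standard facts. Khintchine's inequality gives
$\E|\sum_b\eps_bv_b|\ge\|v\|_2/\sqrt2$. The contraction principle
\cite[Theorem 4.12]{LT} states that for finite $V\subset\R^B$ and
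$1$-Lipschitz maps $\phi_b$ with $\phi_b(0)=0$,
\begin{equation}
\label{eq:contr}
\E\max_{v\in V}\Bigl|\sum_b\eps_b\phi_b(v_b)\Bigr|
\le2\,\E\max_{v\in V}\Bigl|\sum_b\eps_bv_b\Bigr|.
\end{equation}
Sudakov minoration for signs \cite[Section 6.4]{Talagrand} states that if the
points of $V\subset[-1,1]^B$ are at pairwise Euclidean distance at least $a$,
then
\begin{equation}
\label{eq:sudakov}
\E\max_{v\in V}\sum_b\eps_bv_b\ge c\min\bigl\{a\sqrt{\log|V|},\,a^2\bigr\}.
\end{equation}

\subsection{Markov bridges}
\label{sec:bridges}

Let $n\ge m$ and $B=\floor{n/m}$. Let $X'$ be a conditionally independent copy
of $(X_0,\ldots,X_n)$ given
\[
X_0,X_m,X_{2m},\ldots,X_{Bm}\quad\text{and}\quad X_{Bm+1},\ldots,X_n.
\]
Primes denote quantities computed from $X'$. For $1\le b\le B$, define the
integer
\[
\Delta_b(E)=N((b-1)m,bm]-N'((b-1)m,bm].
\]
Under the conditioning, the $2B$ bridges are independent, and the two bridges
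in block $b$ have a common law that depends only on their endpoints.
Exchanging these two bridges preserves the joint law and negates
$\Delta_b(E)$ for all $E$ at once. Since $\sum_b\Delta_b=S_n-S_n'$, every
finite family $\mathcal C$ of sets satisfies
\begin{equation}
\label{eq:sym}
\E\max_{E\in\mathcal C}\Bigl|\sum_b\eps_b\Delta_b(E)\Bigr|
\le2\,\E\max_{E\in\mathcal C}|S_n(E)|.
\end{equation}
For a single set, Khintchine's inequality yields
\begin{equation}
\label{eq:khin}
\E|S_n|\ge\frac13\,\E\Bigl(\sum_b\Delta_b^2\Bigr)^{1/2}.
\end{equation}

The next lemma is the main step. It shows that the endpoints of a block can
nearly determine its count only for a trivial reason.

\begin{lemma}
\label{lem:rigid}
If $\P(\Delta_1\ne0)\le\delta$, then $\P(N(0,t]\ne kt)\le52\delta$ for some
$k\in\{0,1\}$.
\end{lemma}

\begin{proof}
For $1\le a\le m$, let $\Phi_a(x,x')\in\{0,\ldots,a\}$ be a most likely value
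of $N(0,a]$ given $X_0=x$ and $X_a=x'$. Put $\Phi_a=0$ on pairs of
probability zero. By Jensen's inequality and the Markov property,
\begin{align*}
1-\delta
&\le\E\sum_j\P(N(0,m]=j\mid X_0,X_m)^2\\
&\le\E\sum_j\P(N(0,m]=j\mid X_0,X_a,X_{a+1},\ldots,X_m)^2\\
&=\E\sum_j\P(N(0,a]=j\mid X_0,X_a)^2
\ \le\ \P\bigl(N(0,a]=\Phi_a(X_0,X_a)\bigr).
\end{align*}
Let $U,V,W,Z$ be independent with law $\nu$. Suppose that $a,b\ge t$ and
$a+b\le m$. Then $(X_0,X_a,X_{a+b})$ is within $2\delta$ of $(U,V,W)$ in
total variation. Applying the last display to the three terms of
$N(0,a+b]=N(0,a]+N(a,a+b]$, we find that
\begin{equation}
\label{eq:add}
\Phi_{a+b}(U,W)=\Phi_a(U,V)+\Phi_b(V,W)
\end{equation}
fails with probability at most $5\delta$.

Put $D_j=\Phi_{t+j}-\Phi_t$ for $1\le j\le t$. Comparing (\ref{eq:add}) for
$(a,b)=(t+j,t)$ and $(t,t+j)$ gives $\P(D_j(U,V)\ne D_j(V,W))\le10\delta$.
Using this twice,
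\[
\P\bigl(D_j(U,V)\ne D_j(W,Z)\bigr)\le20\delta.
\]
These two variables are independent and identically distributed. Hence there
is an integer $k_j$ with $\P(D_j(U,V)\ne k_j)\le20\delta$.

For $j<t$, comparing (\ref{eq:add}) for $(t+j,t+1)$ and $(t+j+1,t)$ shows that
\[
D_{j+1}(U,V)=D_j(U,V)+D_1(V,W)
\]
fails with probability at most $10\delta$. Since $70\delta<1$, there is an
outcome on which this identity holds and its three terms equal $k_{j+1}$,
$k_j$ and $k_1$. Thus $k_{j+1}=k_j+k_1$. This is an exact relation between
constants, so it can be iterated without accumulating error: $k_t=kt$, where
$k=k_1\in\Z$.

Now (\ref{eq:add}) with $a=b=t$ shows that
\[
\Phi_t(U,V)+\Phi_t(V,W)=\Phi_t(U,W)+kt
\]
fails with probability at most $25\delta$. Adding the same identity with $V$
and $W$ interchanged,
\[
\P\bigl(\Phi_t(V,W)+\Phi_t(W,V)=2kt\bigr)\ge1-50\delta.
\]
As $0\le\Phi_t\le t$, the integer $k$ must be $0$ or $1$, and on this event
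$\Phi_t(V,W)=kt$. Replacing $(V,W)$ by $(X_0,X_t)$ costs $\delta$, and
replacing $\Phi_t(X_0,X_t)$ by $N(0,t]$ costs another $\delta$.
\end{proof}

In the situation of Lemma~\ref{lem:rigid}, either $E$ or its complement is
missed by most blocks. Such a set fluctuates at least as much as it would
under independent sampling, up to a constant.

\begin{corollary}
\label{cor:sparse}
If $n\ge m$ and $\P(\Delta_1(E)\ne0)\le\delta$, then
$\E|S_n(E)|\ge c\,\psi(nd(E))$.
\end{corollary}

\begin{proof}
Complementing $E$ only negates $S_n$ and the $\Delta_b$. We may therefore
assume that $\P(N(0,t]\ne0)\le52\delta$. Put $p=\rho(E)\ge d(E)$, which we may
take to be positive, and
\[
q(x,x')=\P(N(t,3t]=0\mid X_0=x,X_{3t}=x'),
\]
with $q=0$ where this is undefined. By (\ref{eq:mix}) and a union bound,
\[
\E[q(X_0,X_{3t})\mid X_0]=\P(N(t,3t]=0\mid X_0)\ge1-105\delta.
\]
The conditional laws of $X_{3t}$ given $X_0$ and given $X_0,\ldots,X_{2t}$ are
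both within $\delta$ of $\nu$. Therefore
\[
\E[q(X_0,X_{3t})\mid X_0,\ldots,X_{2t}]\ge1-107\delta.
\]
On the event $\{N'(t,3t]=0\}$ we have $\Delta_1\ge N(0,2t]-N'(0,t]$. By
conditional independence,
\begin{align*}
\E|\Delta_1|
&\ge\E\bigl[N(0,2t]\,q(X_0,X_{3t})\bigr]-\E N'(0,t]\\
&\ge2tp(1-107\delta)-tp\ \ge\ tp/2.
\end{align*}
Hence $Q=\sum_b|\Delta_b|$ has $\E Q\ge Bmp/6\ge np/12$. Also
$Q\le2np+S_n+S_n'$, and $S_n$ is centered, so $\E(Q-2np)_+\le\E|S_n|$.

If $\E|S_n|\ge np/24$, we are done. Otherwise $\E\min\{Q,2np\}\ge np/24$.
Since the $\Delta_b$ are integers, $\sum_b\Delta_b^2\ge Q$, and
(\ref{eq:khin}) gives
\[
3\,\E|S_n|\ge\E\sqrt Q\ge\frac{\E\min\{Q,2np\}}{\sqrt{2np}}\ge c\sqrt{np}.
\qedhere
\]
\end{proof}

\subsection{Proofs of the main inequalities}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We must show that $\E|S_n|\ge c\,\psi(nr)$, where $r=r(E)$. First let
$n\ge m$. If $\P(\Delta_1\ne0)\le\delta$, the claim follows from
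Corollary~\ref{cor:sparse}. Otherwise, the number $M\le B$ of nonzero
$\Delta_b$ has $\E M>\delta B$, and (\ref{eq:khin}) gives
\[
3\,\E|S_n|\ge\E\sqrt M\ge\frac{\E M}{\sqrt B}\ge\delta\sqrt B
\ge c\sqrt{n/T}\ge c\,\psi(nr).
\]
If $n<m$, choose $j\in\N$ with $m\le jn<2m$. Then $jnr\le60$, so
$\psi(jnr)\ge jnr/8$. By stationarity and the triangle inequality,
$\E|S_n|\ge\E|S_{jn}|/j\ge c\,nr\ge c\,\psi(nr)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The function $g(x)=\sum_{j\ge1}\bigl(\P(Y_j\in E\mid X_0=x)-p\bigr)$ is
bounded, and
\[
\zeta_j=\pred{Y_j\in E}-p+g(X_j)-g(X_{j-1})
\]
is a stationary martingale difference sequence for the filtration of $(X,Y)$.
The sum $M_k=\zeta_1+\dots+\zeta_k$ differs from $S_k$ by a bounded amount.
Hence the limit $\sigma^2$ exists, and $\E M_k^2=k\sigma^2$.

Put $z_j=e^{2\pi ig(X_j)}$ and $\mu=\E z_0$. Because counts are integers,
\begin{equation}
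\label{eq:phase}
e^{2\pi iM_k}=e^{-2\pi ikp}z_k\bar z_0.
\end{equation}
Since $\E|z_0-\mu|^2=1-|\mu|^2$, it follows that
\[
1-2\pi^2k\sigma^2\le\E\cos(2\pi M_k)\le|\E z_k\bar z_0|
\le|\mu|^2+\lambda_k(1-|\mu|^2).
\]
Using $1-\lambda_k\ge(1-\lambda_k^2)/2$ and optimizing over $k$, we get
$4\pi^2\sigma^2\ge\gamma(1-|\mu|^2)$. Next, (\ref{eq:phase}) with $k=1$ and the
martingale property give
\[
(e^{-2\pi ip}-1)\mu
=\E\bigl[z_0(e^{2\pi i\zeta_1}-1-2\pi i\zeta_1)\bigr].
\]
Thus $|\mu|\sin(\pi p)\le\pi^2\sigma^2$, and
\begin{equation}
\label{eq:gap}
4\pi^2\sigma^2\ge\gamma\left(1-\frac{\pi^4\sigma^4}{\sin^2(\pi p)}\right).
\end{equation}
If $\pi^2\sigma^2\le\gamma/4$, this implies the stated bound. Otherwise the
bound is trivial.

For sharpness, let $q\to\infty$ through integers for which the fractional part
$\beta$ of $qp$ is nonzero. Let $V_j$ be iid with $qV_j-\floor{qp}$ a
Bernoulli$(\beta)$ variable. Let $Z_j=Z_{j-1}+V_j\bmod1$ be the stationary
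walk on $\{0,1/q,\ldots,(q-1)/q\}$. Take $X_j=(Z_{j-1},V_j)$, and let $Y_j\in E$
exactly when $Z_{j-1}+V_j\ge1$. Then $N(0,n]=\sum_{j=1}^nV_j+Z_0-Z_n$, so
\[
\rho(E)=p,\qquad\sigma^2=\beta(1-\beta)/q^2.
\]
The walk is diagonalized by characters, and its norm $\lambda$ on mean-zero
functions satisfies $1-\lambda^2=4\beta(1-\beta)\sin^2(\pi/q)$. Since $Z_1$ is
a function of $X_1$ and $X_{k+2}=(Z_{k+1},V_{k+2})$, we have
$\lambda_{k+1}\le\lambda^k$. In particular, $X$ is ergodic. Taking $k=q$,
\[
\gamma\ge\frac{1-\lambda^{2q}}{q+1}=(1-o(1))\,4\pi^2\sigma^2.
\]
The matching upper bound on $\gamma$ follows from (\ref{eq:gap}).
\end{proof}

\subsection{Proof of the best DKW rate}

Both of our upper bounds concatenate independent, well-balanced words. Words
of a fixed length would make the hidden chain periodic, so we cut the time
axis at local minima of random labels, as in \cite{SWA}.

\begin{lemma}
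\label{lem:blocks}
For $1\le k\le T$, let $Q_k$ be a distribution on $\N^k$ under which each
letter $y$ occurs $k\rho_y$ times in expectation. There are a chain $Y\in\calH$
with $\tau_{T+1}=0$ and a random set of {\em markers} in $\Z$ such that:
\begin{itemize}
\item[(i)] consecutive markers are at most $T$ apart, and each site is a marker
with probability at most $48/T$;
\item[(ii)] given the markers, the words $(Y_j,\ldots,Y_{j'-1})$ between
consecutive markers $j<j'$ are independent, with laws $Q_{j'-j}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $T<8$, take $Y$ iid and mark every site. Otherwise let
$\ell=\floor{T/4}\ge T/8$. Give each site an independent label, uniform on
$\{1,\ldots,\ell\}$, and independent words with laws $Q_1,\ldots,Q_\ell$. In
every window of $\ell$ consecutive sites, mark the leftmost site of minimal
label. Consecutive markers $j<j'$ are then at most $\ell$ apart. Fill the
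block $[j,j')$ with the word of length $j'-j$ stored at $j$. This gives (ii).

Put $h=\floor{\ell/2}$. A marker's label is at most each of the $h$ labels
immediately to its left, or at most each of the $h$ labels immediately to its
right. Each of these events has probability
\[
\frac1\ell\sum_{a=1}^\ell(a/\ell)^h\le\frac1{h+1}+\frac1\ell\le\frac3\ell,
\]
which proves (i).

Let $X_i$ consist of the labels and words at the $4\ell\le T$ sites of
$(i-2\ell,i+2\ell]$. This is a stationary Markov chain on a countable set. It
determines the markers in $(i-\ell,i+\ell]$, and hence $Y_i$. For $s\ge T$,
the states $X_i$ and $X_{i+s}$ are independent, so $\tau_{s+1}=0$. For $s<T$ we
have $\tau_{s+1}\le1\le G\theta^s$. Finally, by stationarity, the position of a
site within its block is uniform given the length of the block. Hence
$\calL(Y_i)=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dkw}]
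Write $L=\log(1+K)$, $H_y=\{1,\ldots,y\}$ and $R_n=\E\sup_y|S_n(H_y)|$. We must
show that the least possible $R_n$ is of order $\sqrt{nL/T}$.

\medskip\noindent{\em Lower bound.}
Since $R_{jn}\le jR_n$, we may assume that $n\ge C_0TL$ for a large universal
constant $C_0$. Let $y_0$ be the first letter with $F(y_0)\ge1/2$. The numbers
$F(y_0-1)$ and $1-F(y_0)$ are at most $1/2$, and their sum is
$1-\rho_{y_0}\ge1/(2T)$. So $r(H_y)\ge1/(4T)$ for some $y$, and
Theorem~\ref{thm:main} gives $R_n\ge c\sqrt{n/T}$. This settles the case of
bounded $K$. We may thus assume that $J=\floor{\sqrt K}$ satisfies
$J-2\ge L\ge1$.

List the $K$ values of $\floor{TF}$ in increasing order. Choose letters
$y_1<\dots<y_J$ that realize the values of rank $1,1+J,\ldots,1+(J-1)J$. At
least $J-1$ values remain above the last one, so
\[
F(y_{j+1})-F(y_j)\ge\frac{J-1}T,\qquad1-F(y_J)\ge\frac{J-2}T.
\]
Hence each set $E_{ij}=H_{y_j}\setminus H_{y_i}$, $i<j$, has
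$d(E_{ij})\ge L/T$. If $\P(\Delta_1(E_{ij})\ne0)\le\delta$ for some $i<j$, then
Corollary~\ref{cor:sparse} gives
\[
2R_n\ge\E|S_n(E_{ij})|\ge c\sqrt{nL/T}.
\]
Assume from now on that $\P(\Delta_1(E_{ij})\ne0)>\delta$ for all $i<j$.

Let $\phi_1,\ldots,\phi_B:\Z\to\{0,1\}$ be random maps, independent of
everything else, with $\phi_b(0)=0$ and all other values independent fair bits.
Interpolated linearly, they are $1$-Lipschitz. Define
\[
v^j=\bigl(\phi_b(\Delta_b(H_{y_j}))\bigr)_{b\le B}\in\{0,1\}^B,
\qquad1\le j\le J.
\]
Fix $i<j$. Each $\phi_b$ separates two distinct integers with probability
$1/2$, so $\P(v^i_b\ne v^j_b)>\delta/2$. Now condition on both paths up to time
$(b-2)m$ and on $\phi_1,\ldots,\phi_{b-2}$. This affects block $b$ only through
the law of $X_{(b-1)m}$, which by (\ref{eq:mix}) remains within $2^{-29}$ of
$\nu$. The conditional probability that $v^i_b\ne v^j_b$ is therefore at least
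$\delta/4$. Looking only at even $b$, we see that $\|v^i-v^j\|_2^2$
stochastically dominates a binomial variable with parameters $\floor{B/2}$ and
$\delta/4$.

By Chernoff's bound, $\|v^i-v^j\|_2^2\ge cB$ except with probability $e^{-cB}$.
There are fewer than $K$ pairs, and $B\ge C_0L/60$. So for $C_0$ large, with
probability at least $1/2$ all pairs are separated in this way. We apply
(\ref{eq:sym}), and then (\ref{eq:contr}) and (\ref{eq:sudakov}) conditionally
on the paths and the maps:
\[
4R_n\ge\E\max_{j\le J}\Bigl|\sum_b\eps_bv^j_b\Bigr|
\ge c\min\bigl\{\sqrt{B\log J},B\bigr\}\ge c\sqrt{nL/T}.
\]

\medskip\noindent{\em Upper bound.}
Let $k\le T$ and let $U$ be uniform on $(0,1)$. Consider the multiset of $k$
letters that has exactly $\floor{kF(y)+U}$ elements in $H_y$, for each $y$.
Since $\E\floor{x+U}=x$, the letter $y$ occurs $k\rho_y$ times in expectation.
Call the $K$ intervals $[a/T,(a+1)/T)$, $a\in\Z$, that meet $F(\N)$ {\em cells}.
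On each cell, $x\mapsto\floor{kx+U}$ takes at most two values, so the multiset
has at most $2K$ distinct letters. Order it by Lemma~\ref{lem:order} with
$h=\lceil\log_2(2K)\rceil$. Let $Q_k$ be the law of the resulting word, and let
$Y$ be the chain of Lemma~\ref{lem:blocks}.

In a prefix of length $j$ of such a word, the number of letters in $H_y$ is
within $h+1$ of $jF(y)$. At most two blocks meet $[1,n]$ without being
contained in it, and together they contribute at most $4(h+1)\le CL$ to
$|S_n(H_y)|$. Condition on the markers, and let $k_1,\ldots,k_M$ be the lengths
of the blocks contained in $[1,n]$. These blocks contribute $Z(F(y))$, where
\[
Z(x)=\sum_{b=1}^M\bigl(\floor{k_bx+U_b}-k_bx\bigr)
\]
and the $U_b$ are independent and uniform.

Consider a cell $I$ with left endpoint $x_0$. Let $V_b$ be the first jump of
$x\mapsto\floor{k_bx+U_b}$ after $x_0$. For $x\in I$,
\[
Z(x)=Z(x_0)+\sum_{b=1}^M\bigl(\pred{V_b\le x}-\P(V_b\le x)\bigr).
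\]
We have $\E|Z(x_0)|\le\sqrt M$. After symmetrizing and sorting the $V_b$,
Doob's inequality bounds the expected supremum of the absolute value of the
last sum by $2\,\E\max_{j\le M}|\eps_1+\dots+\eps_j|\le4\sqrt M$. Thus
$Z_I=\sup_{x\in I}|Z(x)|$ has $\E Z_I\le5\sqrt M$.

Changing one $U_b$ changes $Z_I$ by at most $1$, so the bounded differences
inequality gives $\E e^{u(Z_I-\E Z_I)}\le e^{u^2M/8}$ for all $u$. Consequently
\[
\E\max_IZ_I\le5\sqrt M+\sqrt{M\log K}.
\]
Averaging over the markers and using $\E M\le48n/T$, we obtain
$R_n\le CL+C\sqrt{nL/T}$. The second term dominates up to a constant, because
$n\ge TL$.
\end{proof}

\subsection{Proof of the best total variation rate}

Write $S^y=S_n(\{y\})$ and $d_y=d(\{y\})$, so that
\[
2n\,\E\TV{\hat\rho-\rho}=\sum_y\E|S^y|,\qquad
n\Lambda_n(r)=\sum_y\psi(nr_y).
\]
If $a$ letters each have law $\rho$, the triangle inequality shows that the
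number of occurrences of $y$ among them has mean absolute deviation at most
$2a\rho_y(1-\rho_y)\le2ad_y$. In particular,
\begin{equation}
\label{eq:trivial}
\E|S^y|\le2nd_y.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
The lower bounds follow by summing Theorem~\ref{thm:main} and the pointwise
inequality $|S^y|\ge\dist(n\rho_y,\Z)$ over $y$.

Suppose that $n\ge T$. Apply Lemma~\ref{lem:blocks} with $Q_k$ the law of the
word of length $k$ in Lemma~\ref{lem:round}. The markers cut $[1,n]$ into
pieces, whose expected number is at most $49n/T$. Given the markers, the
contributions of the pieces to $S^y$ are independent and centered. Each is at
most $2$ in absolute value, because a piece is a difference of two prefixes.
So a piece of length $a$ contributes variance at most $4\min\{1,ad_y\}$, and
\[
\E(S^y)^2\le4\min\{49n/T,\,nd_y\}\le196\,nr_y.
\]
This gives $\E|S^y|\le14\,\psi(nr_y)$ when $nr_y\ge1$. If $nr_y<1$, then
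$r_y=d_y$, and the same bound follows from (\ref{eq:trivial}). The chain does
not depend on $n$. This proves (b), and also (a) for $n\ge T$.

Suppose that $n<T$. Let $W$ be the word of length $n$ in Lemma~\ref{lem:round}.
Apply Lemma~\ref{lem:blocks} with $Q_k$ the law of the first $k$ letters of the
periodic word $WWW\cdots$. Let $M$ be the number of markers in $[2,n]$.

Given $M=0$, the sample is a cyclic shift of a copy of $W$. The count of $y$ is
then an unbiased rounding of $n\rho_y$ to an adjacent integer, whence
\[
\E\bigl[|S^y|\pred{M=0}\bigr]\le2\,\dist(n\rho_y,\Z).
\]
If $M\ge1$, there are at most $2M$ pieces. Each consists of at most two
subwords of a copy of $W$, so $|S^y|\le8M$. Together with (\ref{eq:trivial}),
this yields
\[
\E\bigl[|S^y|\pred{M\ge1}\bigr]\le\min\{384\,n/T,\,2nd_y\}
\le384\,nr_y=384\,\psi(nr_y).
\]
Summing over $y$ completes the proof of (a).
\end{proof}

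\subsection{The stationarity assumption}

A favorable initial state can help only by an additive $O(T/n)$.

\begin{corollary}
For a $(G,\theta)$-geometrically ergodic hidden Markov chain with stationary
marginal $\rho$ and an arbitrary initial distribution, the lower bounds of
Theorems \ref{thm:main}, \ref{thm:dkw} and \ref{thm:tv} hold after subtracting
$6T/n$.
\end{corollary}

\begin{proof}
By (\ref{eq:mix}), two copies of the underlying chain can be coupled to agree
after $3T$ steps with probability at least $1/2$, whatever their initial states.
Repeat this until it succeeds, and use common transitions and emissions
afterwards. The sample then differs from a stationary one in at most $6T$
positions on average. Changing one position changes each of the three errors
by at most $1/n$.
\end{proof}

\subsection{Auxiliary lemmas}

The first lemma is a variant of the van der Corput construction.

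\begin{lemma}
\label{lem:order}
A multiset of $k$ integers with at most $2^h$ distinct values can be ordered as
$w_1,\ldots,w_k$ so that for all $j\le k$ and all $y$,
\[
\Bigl|\#\{i\le j:w_i\le y\}-\frac jk\,\#\{i\le k:w_i\le y\}\Bigr|\le h.
\]
\end{lemma}

\begin{proof}
We use induction on $h$. If there is only one value, there is nothing to prove.
Otherwise split the multiset into a lower and an upper part, each with at most
$2^{h-1}$ values, and order both inductively. Let $k_1$ be the size of the lower
part. Interleave the parts so that the first $j$ positions contain
$j_1=\floor{jk_1/k}$ lower elements, for every $j$.

Suppose that $y$ is smaller than all upper elements, and that $a\le k_1$
elements are at most $y$. The prefix count is within $h-1$ of $j_1a/k_1$, which
is within $1$ of $ja/k$. For the remaining $y$, apply the same argument to the
elements exceeding $y$, all of which lie in the upper part.
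\end{proof}

The second is a randomized form of chairman assignment \cite{Tijdeman}. It is
known for finite alphabets \cite{GPP}, and we include the short proof.

\begin{lemma}
\label{lem:round}
For every $k\in\N$ there is a random word $W\in\N^k$ such that each $W_j$ has
law $\rho$ and
\[
\floor{j\rho_y}\le\#\{i\le j:W_i=y\}\le\lceil j\rho_y\rceil,
\qquad j\le k,\ y\in\N.
\]
\end{lemma}

\begin{proof}
Suppose first that $\rho$ has finite support. Build a network with a unit
source at each $j\le k$ and a node $(j,y)$ for each letter $y$. Add arcs
$j\to(j,y)$ with flow bounds $[0,1]$, and arcs $(j,y)\to(j+1,y)$ with flow
bounds $[\floor{j\rho_y},\lceil j\rho_y\rceil]$. Identify all the nodes
$(k+1,y)$ with a single sink. Sending $\rho_y$ along arcs of the first kind and
$j\rho_y$ along arcs of the second is feasible. By the integrality theorem for
network flows, this flow is a convex combination of feasible integer flows.
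Draw one of these according to its weight, and let $W_j$ be the letter to which
source $j$ sends its unit.

In general, merge all but finitely many letters into one symbol of mass less
than $1/k$. This symbol occurs at most once in the resulting word. Replace it
by an independent draw from $\rho$ conditioned on the merged letters.
\end{proof}

\end{document}
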